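# Support vectors versus free knots in linearly constrained kernel reconstruction

Claude

*Autonomous unpublished manuscript*

This paper asks how many support vectors are needed for data that some combination of $n$ kernel translates fits within a uniform tolerance. For the exponential kernel, and for all other completely monotone functions of the Euclidean distance, $\mathcal O(n^2)$ support vectors suffice once the tolerance is enlarged by a fixed factor. The bound is independent of the number, position and dimension of the data and of all Hilbert space norms. It is attained, for every order of training, by the regularized greedy algorithm of Schaback and Werner with a stronger rule for discarding samples. The order $n^2$ is sharp for the exponential kernel, while no bound in terms of $n$ exists for Gaussians or for smoother Matérn kernels. The main tool is a weighted positivity property, which also bounds all Lagrange functions by 2.

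**Keywords:** positive definite kernels, support vector regression, free knots, greedy algorithms, sparse approximation.

**Mathematics subject classifications (2020):** 41A30, 41A46, 41A63, 65D12, 68Q32.

## 1. Introduction

Let real data $f$ be given on a finite or infinite set $X\subseteq\mathbb R^d$, and let $K$ be a positive definite kernel. We look for functions $s=\sum_{y\in Y}\alpha_yK(\cdot,y)$ with few centers $Y\subseteq X$ such that

$$|s(x)-f(x)|\leqslant\eta\quad\text{for all }x\in X.\tag{1}$$

Let $n(\eta)$ be the least number of centers for which this is possible. Finding it is a nonlinear problem of free-knot type. Schaback and Werner [15] mention this problem and then pass to a convex one. They minimize the Hilbert space norm of $s$ under (1), and the centers emerge as active constraints, or *support vectors*. Their regularized greedy algorithm solves such problems on small subsets of $X$, with the reduced tolerance

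$$\theta:=\eta-\epsilon,$$

until (1) holds. We assume $0<\epsilon\leqslant\eta/2$ throughout.

It is natural to ask what is lost by this passage. *If $n$ well-chosen centers fit the data, can the number of support vectors needed for a slightly worse fit be bounded in terms of $n$ and the tolerances alone?*

The answer depends on the kernel. For $K(x,y)=e^{-\|x-y\|_2}$ and the other kernels of section 2, a modified greedy algorithm satisfies (1) with at most

$$190\,\Big(\frac{\theta}{\epsilon}\Big)^2\,n(\eta-2\epsilon)^2\tag{2}$$

support vectors (theorem 4). Nothing is assumed about $X$, $d$ or the order of the samples. For the exponential kernel, no choice of a training subset can improve (2) in the worst case, except for the constant (theorem 5). For the usual smoother kernels, two centers may reproduce the data exactly while all of arbitrarily many data points must become support vectors (theorem 6).

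Earlier bounds are mainly of two kinds. The first kind uses a norm of the target. It includes dimension-free bounds in terms of the squared Hilbert space norm [5, 6], the $n$-term rates of DeVore and Ron [7], and the rates for greedy interpolation in Sobolev spaces [1, 9, 14]. These norms can be arbitrarily large even if $n(0)=1$. The second kind compares with the sparsest solution, but pays a factor like a restricted condition number [2, 12, 17, 19]. For continuous kernels this factor is unbounded as two data points approach each other. Neither quantity occurs in (2).

## 2. Kernels

All kernels $K$ below are symmetric and strictly positive definite, with values in $[0,1]$ and $K(x,x)=1$. We write $\mathcal K$ for the native Hilbert space and $\mathcal K_Z$ for the span of the $K(\cdot,z)$, $z\in Z$. With

$$D(x,y):=1-K(x,y)$$

we have $\|K(\cdot,x)-K(\cdot,y)\|_K^2=2D(x,y)$. For finite $Z$ put $D(x,Z):=\min_{z\in Z}D(x,z)$, with $D(x,\emptyset):=1$.

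We call $K$ *cusped* if the kernel

$$L(x,y):=2K(x,y)-K(x,y)^2$$

is positive semidefinite. In this case $2D(x,y)^2=\|L(\cdot,x)-L(\cdot,y)\|_L^2$, so that $D$ is a metric.

**Lemma 1.** Let $\phi$ be continuous on $[0,\infty)$, completely monotone and nonconstant, with $\phi(0)=1$. Then $K(x,y)=\phi(\|x-y\|_2)$ is cusped on every $\mathbb R^d$.

*Proof.* By Schoenberg's theorem [18, chapter 7], if $\psi$ is completely monotone and continuous at zero, then $\psi(\|x-y\|_2^2)$ is positive semidefinite, and it is strictly positive definite unless $\psi$ is constant. Complete monotonicity is preserved by products, by positive mixtures and by the substitution $r=\sqrt t$ [16, chapters 1 and 3]. Thus $K$ is positive definite.

The kernel $L$ belongs to $\psi(t)=1-(1-\phi(\sqrt t))^2\geqslant0$. With $r=\sqrt t$ we have

$$-\psi'(t)=-\phi'(r)\,\frac{1-\phi(r)}r=\big(-\phi'(r)\big)\int_0^1\big(-\phi'(ar)\big)\,da.$$

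This is completely monotone in $r$, hence in $t$. Therefore $\psi$ is completely monotone. □

The lemma covers $\phi(r)=\exp(-r^\beta)$ for $0<\beta\leqslant1$, at any scale. It also covers the Matérn functions of order $0<\nu\leqslant1/2$, which for $\nu<1/2$ are multiples of $\int_1^\infty e^{-rt}(t^2-1)^{-\nu-1/2}dt$.

For a finite set $Z$, let $\ell_z\in\mathcal K_Z$ be the Lagrange functions of interpolation on $Z$. With $k_x:=(K(x,z))_{z\in Z}$, the symmetric kernel

$$G(x,y):=K(x,y)-k_x^{\mathrm T}K_{Z,Z}^{-1}k_y=K(x,y)-\sum_{z\in Z}\ell_z(y)K(x,z)$$

vanishes if one argument lies in $Z$. The value $G(x,x)$ is the squared distance of $K(\cdot,x)$ from $\mathcal K_Z$. Every finite sum $u=\sum_y\mu_yK(\cdot,y)$ satisfies

$$u=\sum_{z\in Z}u(z)\ell_z+\sum_{y\notin Z}\mu_yG(\cdot,y),\tag{3}$$

since the difference of the two sides lies in $\mathcal K_Z$ and vanishes on $Z$.

## 3. Positivity results

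From here to the end of section 6, the kernel is assumed to be cusped. Positive definiteness says that $\sum_y\mu_yu(y)\geqslant0$. We need to insert weights into this sum, starting with

$$V_z(x):=\frac{1+K(x,z)}{1-K(x,z)},\qquad x\neq z.$$

Positivity with a singular weight is an idea from elliptic regularity theory. Mayboroda and Maz'ya [10, 11] use it, with weights such as $\|x-z\|_2^{-1}$, for polyharmonic functions on arbitrary domains. In the present setting it follows from an algebraic identity in which the dimension does not appear.

**Lemma 2.** If a finite sum $v=\sum_y\mu_yK(\cdot,y)$ vanishes at $z$, then

$$\sum_{y\neq z}V_z(y)\,\mu_y\,v(y)\geqslant\mu_z^2.$$

*Proof.* The Schur complements

$$K_z(x,y):=K(x,y)-K(x,z)K(y,z),\qquad L_z(x,y):=L(x,y)-L(x,z)L(y,z)$$

are positive semidefinite, and so is the pointwise square $K_z^2$. From $v(z)=0$ we get

$$\mu_z=-\sum_{y\neq z}\mu_yK(y,z),\qquad v=\sum_{y\neq z}\mu_yK_z(\cdot,y).$$

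For $x,y\neq z$ put $a=K(x,z)$, $b=K(y,z)$ and $k=K(x,y)$. Expanding both sides shows that

$$2(1-ab)(k-ab)=(k-ab)^2+\big[2k-k^2-(2a-a^2)(2b-b^2)\big]+2ab(1-a)(1-b).$$

After division by $(1-a)(1-b)$, this reads

$$\big(V_z(x)+V_z(y)\big)K_z(x,y)=\frac{K_z(x,y)^2+L_z(x,y)}{D(x,z)D(y,z)}+2K(x,z)K(y,z).$$

Multiply by $\mu_x\mu_y$ and sum over $x,y\neq z$. The left side gives twice the sum in the assertion. The fraction is a positive semidefinite kernel, and the last term gives $2\mu_z^2$. □

**Corollary 1.** For every finite set $Z$, every $z\in Z$ and every $x$,

$$|\ell_z(x)|\leqslant1+K(x,z)\leqslant2.$$

*Proof.* We may assume $x\notin Z$. Lemma 2 for $v=G(\cdot,x)$ gives $\ell_z(x)^2\leqslant V_z(x)G(x,x)$, and $G(x,x)\leqslant1-K(x,z)^2$. □

The weights $V_z$ can be added, and the symmetry of $G$ then allows us to invert their sum.

**Theorem 1.** Let $Z$ be finite and nonempty, and put $w:=1/\sum_{z\in Z}V_z$ outside $Z$. Every finite sum $u=\sum_y\mu_yK(\cdot,y)$ satisfies

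$$\sum_{y\notin Z}w(y)\,\mu_y\,u(y)\geqslant-\frac14\sum_{z\in Z}u(z)^2.$$

*Proof.* Define

$$v:=\sum_{y\notin Z}w(y)\mu_yG(\cdot,y),\qquad b_z:=\sum_{y\notin Z}w(y)\mu_y\ell_z(y).$$

The function $v$ vanishes on $Z$. As a combination of translates of $K$, it has the coefficients $w(y)\mu_y$ at $y\notin Z$ and $-b_z$ at $z\in Z$. Applying lemma 2 for each $z\in Z$ and adding the results, we get

$$\sum_{y\notin Z}\mu_yv(y)\geqslant\sum_{z\in Z}b_z^2.$$

By (3) and the symmetry of $G$,

$$\sum_{y\notin Z}w(y)\mu_yu(y)=\sum_{z\in Z}u(z)b_z+\sum_{y\notin Z}\mu_yv(y)\geqslant\sum_{z\in Z}\big(u(z)b_z+b_z^2\big).$$

Each term on the right is at least $-u(z)^2/4$. □

## 4. Restricted problem

The *restricted problem* on a finite subset of $X$ minimizes $\|s\|_K$ under the constraints $|s-f|\leqslant\theta$ on that subset. By [15, theorems 1 and 2], the solutions of these problems are exactly the functions

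$$s=\sum_{y\in Y}\alpha_yK(\cdot,y),\qquad\alpha_y\neq0,\qquad f(y)-s(y)=\theta\operatorname{sgn}\alpha_y\quad(y\in Y),\tag{4}$$

with finite $Y\subseteq X$. We call them *support vector expansions*. The next result shows that their coefficients concentrate near the centers of any short expansion that fits the data. Estimates of this form are known in super-resolution, under separation or dual certificate conditions on the centers [3, 13]. No such condition is needed here.

**Theorem 2.** Let $s$ be as in (4), let $|Z|=n\geqslant1$, and let $g\in\mathcal K_Z$ satisfy $|f-g|\leqslant\eta-2\epsilon$ on $X$. Then

$$\sum_{y\in Y}|\alpha_y|\,D(y,Z)\leqslant\frac n{2\epsilon}\sum_{z\in Z}\big(g(z)-s(z)\big)^2.\tag{5}$$

If $Z\subseteq X$ and $s$ satisfies (1), the right side is at most $2n^2\theta^2/\epsilon$.

*Proof.* The function $u:=g-s$ has the coefficient $-\alpha_y$ at $y\in Y\setminus Z$. Since $\eta-2\epsilon=\theta-\epsilon$, condition (4) gives

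$$\alpha_yu(y)=\theta|\alpha_y|+\alpha_y\big(g(y)-f(y)\big)\geqslant\epsilon|\alpha_y|.$$

Theorem 1 therefore yields

$$\epsilon\sum_{y\in Y\setminus Z}w(y)|\alpha_y|\leqslant\frac14\sum_{z\in Z}u(z)^2.$$

From $V_z(y)\leqslant2/D(y,Z)$ we get $w(y)\geqslant D(y,Z)/(2n)$, and (5) follows. Under the additional hypotheses, $|u(z)|\leqslant(\eta-2\epsilon)+\eta=2\theta$ on $Z$. □

One can already use this to thin out the solution of the full problem, by clustering followed by Maurey's sampling argument.

**Corollary 2.** Let $|X|=N<\infty$ and $n=n(\eta-2\epsilon)\geqslant1$. Given the solution $s$ of the restricted problem on $X$, a randomized procedure finds, with probability at least $1/2$, a solution of (1) with $\mathcal O\big((n\theta/\epsilon)^4\log 2N\big)$ centers in polynomial time.

*Proof.* For a finite metric space with nonnegative weights, the polynomial algorithm of [4] finds $n$ points that minimize the weighted sum of distances up to a factor $20/3$. By theorem 2 it gives $Z'\subseteq X$ with

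$$W:=\sum_y|\alpha_y|D(y,Z')\leqslant14n^2\theta^2/\epsilon.$$

If $W=0$, we are done. Otherwise let $y'\in Z'$ be nearest to $y$. Up to an element of $\mathcal K_{Z'}$, the function $s$ is $W$ times a convex combination of the functions

$$\pm\frac{K(\cdot,y)-K(\cdot,y')}{D(y,y')},\qquad y\in Y\setminus Z'.$$

These are bounded by 1 because $D$ is a metric. Replace the convex combination by the mean of $T=\lceil2(W/\epsilon)^2\log4N\rceil$ independent samples from it, or keep $s$ if $T>N$. By Hoeffding's inequality, the probability of a change exceeding $\epsilon$ somewhere on $X$ is at most $2N\exp(-T\epsilon^2/(2W^2))\leqslant1/2$. Since $n$ is unknown, try all $n\leqslant N$ and keep the shortest result satisfying (1). □

The next two sections obtain the sharp exponent, remove the dependence on $N$, and produce a support vector expansion.

## 5. Iterative techniques

The regularized greedy algorithm [15, algorithm 2] forgets a sample only when its constraint becomes inactive. The last example of section 7 shows that this is not enough for our purpose. We shall also discard samples whose contribution to the energy $\|s\|_K^2$ is small. Backward steps of this kind are used by Zhang [19]. Here the threshold is adapted to the local spacing of the samples.

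Let $Y$ be a list of distinct points, ordered from oldest to youngest. For $y\in Y$ define

$$d_{\rm old}(y):=D\big(y,\{\text{entries older than }y\}\big),\qquad d_{\rm all}(y):=D\big(y,Y\setminus\{y\}\big).$$

The *price* of the list and the *rebate* for removing $y$ are

$$\Pi(Y):=\sum_{y\in Y}\frac1{d_{\rm old}(y)},\qquad\pi(y):=\Pi(Y)-\Pi\big(Y\setminus\{y\}\big).$$

Removing an entry cannot decrease $d_{\rm old}$ for any other entry. Hence

$$\pi(y)\geqslant1/d_{\rm old}(y)>0.\tag{6}$$

**Algorithm 1.** Start with two empty lists $Y_+$ and $Y_-$. The quantities above are always computed within the list containing $y$.

1. Minimize $\|s\|_K$ subject to $\pm(s(y)-f(y))\leqslant\theta$ for $y\in Y_\pm$. Write $s=\sum\alpha_yK(\cdot,y)$ and remove all entries with $\alpha_y=0$.
2. If some entry satisfies $8\alpha_y^2\,d_{\rm all}(y)<\epsilon^2\pi(y)$, remove one such entry and go to step 1.
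3. If (1) holds, stop. Otherwise take any $x\in X$ with $\pm(s(x)-f(x))>\eta$, append it to $Y_\pm$ and go to step 1.

Besides step 2, the algorithm differs from that of [15] in keeping only nonzero coefficients, and only the inequality that a sample violated on arrival. Appending a sample is called a *learning step*, and the choice of $x$ is left to an arbitrary trainer.

By the Kuhn–Tucker conditions, after step 1 all stored constraints are active, and the coefficients are negative on $Y_+$ and positive on $Y_-$. Thus $s$ is a support vector expansion with $Y=Y_+\cup Y_-$. In particular, a new sample differs from all stored ones, and step 1 is always feasible.

**Theorem 3.** If some $g\in\mathcal K$ satisfies $|f-g|\leqslant\theta$ on $X$, then algorithm 1 stops after at most $4\|g\|_K^2/\epsilon^2$ learning steps.

*Proof.* After each execution of step 1 consider

$$\Psi:=\|s\|_K^2-\frac{\epsilon^2}4\big(\Pi(Y_+)+\Pi(Y_-)\big).$$

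Initially $\Psi=0$, and always $\Psi\leqslant\|g\|_K^2$ because $g$ is feasible. Let $s'$ be the solution following $s$. If $\tilde s$ is any expansion on old entries whose constraints are imposed on $s'$, with coefficients $\leqslant0$ on $Y_+$ and $\geqslant0$ on $Y_-$, then the reproduction formula gives

$$(s'-s,\tilde s)_K\geqslant0,\tag{7}$$

because those constraints are active for $s$.

Suppose that step 2 removes $y$. Form $\tilde s$ from $s$ by moving the coefficient $\alpha_y$ to a nearest other entry of the same list, or by dropping it if there is none. Then $\|s-\tilde s\|_K^2\leqslant2\alpha_y^2d_{\rm all}(y)$, and (7) implies

$$\|s'\|_K^2-\|s\|_K^2\geqslant\|s'-s\|_K^2+2(s'-s,s-\tilde s)_K\geqslant-\|s-\tilde s\|_K^2>-\frac{\epsilon^2}4\pi(y).$$

The total price falls by at least $\pi(y)$, so $\Psi$ increases.

Suppose that step 3 appends $x$. Then (7) with $\tilde s=s$ gives

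$$\|s'\|_K^2-\|s\|_K^2\geqslant\|s'-s\|_K^2.$$

The coefficient of $s'$ at $x$ is nonzero, since otherwise $s'$ would solve the previous problem. Compute $d_{\rm old}(x)$ after the removals in step 1. The difference $s'-s$ exceeds $\epsilon$ in modulus at $x$ and vanishes at all surviving older entries of the same list. Testing it against $K(\cdot,x)-K(\cdot,y)$ for a nearest such entry $y$, or against $K(\cdot,x)$ if there is none, we find

$$\|s'-s\|_K^2\geqslant\frac{\epsilon^2}{2d_{\rm old}(x)}.$$

The total price grows by at most $1/d_{\rm old}(x)$. Thus $\Psi$ grows by at least $\epsilon^2/(4d_{\rm old}(x))\geqslant\epsilon^2/4$. This bounds the number of learning steps, and there cannot be more removals than learning steps. □

## 6. Complexity

Theorem 2 bounds the sum of the products $|\alpha_y|D(y,Z)$. To count the support vectors, we show that step 2 keeps enough of these products away from zero. This rests on a purely metric fact.

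**Lemma 3.** Let $Y$ be a list, let $|Z|=n\geqslant1$, and put $\rho:=D(\cdot,Z)$. If $H$ is the number of entries with

$$d_{\rm all}(y)\leqslant2\rho(y)\quad\text{and}\quad128\,\rho(y)\,\pi(y)\geqslant1,\tag{8}$$

then $|Y|\leqslant3n+2H$.

*Proof.* We may assume $Y\neq\emptyset$. For each $z\in Z$ mark one entry nearest to $z$. An unmarked entry $y$ satisfies $0<d_{\rm all}(y)\leqslant2\rho(y)$, by comparison with the entry marked for its nearest point of $Z$. Call an unmarked entry *light* if $128\rho(y)\pi(y)<1$. By (6), light entries satisfy

$$128\rho(y)<d_{\rm old}(y)\leqslant1.\tag{9}$$

At most $n+H$ entries are not light. Let $P$ consist of these entries and of $Z$, so that $|P|\leqslant2n+H$. It suffices to map the light entries injectively into $P$.

Let $y$ be light, put $r:=\rho(y)$, and take $z\in Z$ with $D(y,z)=r$. We first find $p\in P$ with

$$r/2<D(p,z)<9r/2.\tag{10}$$

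Let $y'$ be the oldest entry other than $y$ with $D(y',z)\leqslant r$. It exists because $y$ is unmarked. By (9) it is younger than $y$, so $d_{\rm old}(y')\leqslant2r$. If $d'$ is the value of $d_{\rm old}(y')$ after removal of $y$, then

$$\frac1{2r}-\frac1{d'}\leqslant\pi(y)<\frac1{128r},$$

and hence $d'<3r<1$. So there is an entry $y''\neq y$, older than $y'$, with $D(y'',y')<3r$. The choice of $y'$ gives $r<D(y'',z)<4r$. Since $D(y'',y)<5r$, inequality (9) shows that $y''$ is younger than $y$, and thus $d_{\rm old}(y'')<5r$. If $y''$ is not light, take $p=y''$. Otherwise (9) gives $\rho(y'')<r/2$, and we take a point of $Z$ nearest to $y''$. This proves (10).

Now put $P$ in farthest-point order [8], so that each point has maximal distance $t$ from the set of its predecessors, with $t=\infty$ for the first point. These distances do not increase along the order. The points with $t>r/4$ therefore form an initial segment, and every point of $P$ is within $r/4$ of this segment.

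Choose points of the segment within $r/4$ of $p$ and of $z$, respectively. By (10) they are distinct and less than $5r$ apart. The later of the two, called $q(y)$, satisfies

$$r/4<t(q(y))<5r,\qquad D(y,q(y))<6r.$$

If an older light entry $\bar y$ had $q(\bar y)=q(y)$, then $\rho(\bar y)<4t(q(y))<20r$, and

$$d_{\rm old}(y)\leqslant D(y,\bar y)<6r+120r.$$

This contradicts (9). Hence $q$ is injective. □

**Theorem 4.** Let $K$ be cusped and $n:=n(\eta-2\epsilon)<\infty$. For every trainer, algorithm 1 stops with a support vector expansion that satisfies (1) and has at most $190(n\theta/\epsilon)^2$ centers.

*Proof.* For $n=0$ the algorithm stops at $s=0$. Otherwise take $Z\subseteq X$ with $|Z|=n$ and $g\in\mathcal K_Z$ with $|f-g|\leqslant\eta-2\epsilon$ on $X$. The algorithm stops by theorem 3. At that time step 2 does not apply, so every entry with (8) satisfies

$$\alpha_y^2\geqslant\frac{\epsilon^2\pi(y)}{8d_{\rm all}(y)}\geqslant\frac{\epsilon^2}{2048\rho(y)^2},$$

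and hence $|\alpha_y|\rho(y)\geqslant\epsilon/46$. Lemma 3 for both lists and theorem 2 give

$$|Y_+|+|Y_-|\leqslant6n+\frac{92}\epsilon\sum_y|\alpha_y|D(y,Z)\leqslant6n+184\,\frac{n^2\theta^2}{\epsilon^2}.\tag{11}$$

The assertion follows from $\theta\geqslant\epsilon$. □

The algorithm needs no knowledge of $n$, $Z$ or $g$. The norm of $g$ enters the bound on the duration of training, but not the bound on the size of the result. The theorem includes online learning from independent samples of a distribution with support $X$, if $f$ and $K$ are continuous. A nonempty set of violating samples then has positive probability, so a final state is reached almost surely.

## 7. Examples

The first two constructions apply to all support vector expansions, however their centers are found. Both use the following observation.

Let $X\supseteq Z$ be finite, and let $g_0\in\mathcal K_Z$ have coefficients $\chi_z=\pm1$. Put $g=Rg_0$, and let $f-g$ be independent of $R$ and zero on $Z$. If $s\in\mathcal K_X$ satisfies (1), then the coefficients of $g-s$ are bounded independently of $R$, because $K_{X,X}$ is invertible. For large $R$, the coefficient of $s$ at $z\in Z$ thus has the sign $\chi_z$. If $s$ is also a support vector expansion, (3) and (4) give

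$$g-s=p-\sum_{x\in X\setminus Z}\alpha_xG(\cdot,x),\tag{12}$$

where $p\in\mathcal K_Z$ interpolates the values $\theta\chi_z$, and $\alpha_x=0$ outside $Y$.

**Theorem 5.** Let $K(x,y)=e^{-\|x-y\|_2}$, and let $n$ be even with $n\theta\geqslant36\epsilon$. There are a dimension $d$ and data on a finite set $X\subset\mathbb R^d$ with $n(\eta-2\epsilon)\leqslant n$, such that every support vector expansion satisfying (1) has at least $(n\theta/(36\epsilon))^2$ centers.

*Proof.* Put $k=n/2$, $h=36\epsilon/(n\theta)\leqslant1$ and $N=\lceil h^{-2}\rceil$. Let $a_1,\dots,a_k,b_1,\dots,b_{2N}$ be the vertices of a regular simplex with unit edges. Using one more coordinate, let $X$ consist of

$$z_i^\pm=(a_i,\pm\tau),\qquad x_j=(b_j,\sigma_jh),\qquad\sigma_j=(-1)^j.$$

Let $Z$ be the set of the $z_i^\pm$, with $\chi=\pm1$ at $z_i^\pm$. Then $K_{Z,Z}\chi=\Lambda\chi$, where

$$\Lambda=1-e^{-2\tau}+(k-1)\big(e^{-1}-e^{-\sqrt{1+4\tau^2}}\big)=2\tau+\mathcal O(\tau^2).$$

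Furthermore $k_{x_j}=c_0\mathbf 1+\sigma_jc_1\chi$, with $c_0$ independent of $j$ and

$$2c_1=e^{-\sqrt{1+(h-\tau)^2}}-e^{-\sqrt{1+(h+\tau)^2}}.$$

Hence $p=\theta g_0/\Lambda$ and $p(x_j)=\sigma_j\gamma$, where for $\tau\to0$

$$\gamma=\frac{2k\theta c_1}\Lambda\to k\theta h\,\frac{e^{-\sqrt{1+h^2}}}{\sqrt{1+h^2}}>\frac{k\theta h}6=3\epsilon.$$

Since $\mathbf 1$ is orthogonal to the eigenvector $\chi$, we also get

$$G(x_j,x_l)=\lambda\delta_{jl}+A+B\sigma_j\sigma_l,$$

with a constant $A$ and

$$\lambda=1-e^{-1},\qquad B=\tfrac12\big(e^{-1}-e^{-\sqrt{1+4h^2}}\big)-\frac{2kc_1^2}\Lambda.$$

The last term is $\mathcal O(\tau)$. Fix $\tau>0$ so small that $\gamma\geqslant3\epsilon$ and $0<B\leqslant h^2/e$.

Define $f=g$ on $Z$ and $f(x_j)=g(x_j)+\sigma_j(\theta-\epsilon)$, with $R$ large. Then $n(\eta-2\epsilon)\leqslant n$. For a support vector expansion satisfying (1), equation (12) becomes

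$$f(x_j)-s(x_j)=r_{\sigma_j}-\lambda\alpha_j,$$

where $\alpha_j:=\alpha_{x_j}$ and

$$r_\pm:=\pm(\theta-\epsilon+\gamma-BM)-A\sum_l\alpha_l,\qquad M:=\sum_l\sigma_l\alpha_l.$$

If at least $N$ of the $\alpha_j$ are nonzero, we are done. Otherwise both sign classes contain a vanishing coefficient, so $|r_\pm|\leqslant\theta+\epsilon$. Considering $(r_+-r_-)/2$, we get $BM\geqslant\gamma-2\epsilon\geqslant\epsilon$. For $\alpha_j\neq0$, condition (4) gives $\theta+\lambda|\alpha_j|=|r_{\sigma_j}|$, and thus $|\alpha_j|\leqslant\epsilon/\lambda$. The number of nonzero $\alpha_j$ is therefore at least

$$\frac{\lambda M}\epsilon\geqslant\frac\lambda B\geqslant\frac{e-1}{h^2}>h^{-2}.\qquad\square$$

By the first inequality in (11), the order $n^2\theta^2/\epsilon$ in theorem 2 is sharp as well.

Without a cusp, the situation changes completely, even in the plane.

**Theorem 6.** Let $K(x,y)=\phi(\|x-y\|_2)$ be positive definite on $\mathbb R^2$, with $\phi(0)=1$. Assume that $\phi$ is continuously differentiable on $(0,\infty)$ with $\phi'<0$, tends to zero at infinity, and satisfies $1-\phi(r)=o(r)$ for $r\to0$. For every $N$ there are data on $N+2$ points with $n(0)\leqslant2$, such that every support vector expansion satisfying (1) uses all the points.

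*Proof.* Let $Z$ consist of $z^\pm=(0,\pm\tau)$, and put

$$g_0=K(\cdot,z^+)-K(\cdot,z^-),\qquad g_1=K(\cdot,z^+)+K(\cdot,z^-),\qquad\Lambda=1-\phi(2\tau).$$

Then $p=\theta g_0/\Lambda$ and

$$G(x,y)=K(x,y)-\frac{g_0(x)g_0(y)}{2\Lambda}-\frac{g_1(x)g_1(y)}{2(2-\Lambda)}.$$

Fix $c$ with $\phi(c)\leqslant1/(20N)$. For $1\leqslant j\leqslant N$ we have $p(jc,0)=0$. As $\tau\to0$, the quotient $g_0(jc,1)/\tau$ has a positive limit while $\Lambda=o(\tau)$, so $p(jc,1)\to\infty$. For small $\tau$ we can thus choose $x_j=(jc,t_j)$ with $p(x_j)=3\eta$, and we can also ensure

$$|G(x_j,x_l)-\delta_{jl}|\leqslant\phi(c)+\frac{9\eta^2\Lambda}{2\theta^2}+2\phi(c)^2\leqslant\frac1{4N}.$$

Take $X=Z\cup\{x_1,\dots,x_N\}$ and $f=Rg_0$ with $R$ large. By (1) and (12),

$$2\eta\leqslant\sum_l\alpha_lG(x_j,x_l)\leqslant4\eta\qquad(1\leqslant j\leqslant N).$$

This gives first $\max_l|\alpha_l|\leqslant16\eta/3$ and then $\alpha_j\geqslant2\eta-4\eta/3>0$ for all $j$. □

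Theorems 4 and 6 settle the question of the introduction for two standard families. For $d\geqslant2$, a bound in terms of $n$ and the tolerances exists for $\exp(-r^\beta)$, $0<\beta\leqslant2$, exactly if $\beta\leqslant1$. It exists for the Matérn kernels exactly if $\nu\leqslant1/2$. The construction of theorem 5 uses a dimension growing with $n$, and the best exponent of $n$ in a fixed dimension is left open.

**Example.** Step 2 of the algorithm cannot be omitted. Let $K(x,y)=e^{-|x-y|}$ on $\mathbb R$ and $\theta>\epsilon$. Choose $x_1>\dots>x_N=0$ with $\theta e^{-2x_1}\geqslant\epsilon$, and put

$$F(x)=Re^{-x}-\theta e^{-2x},\qquad f=F+\theta.$$

The single translate $RK(\cdot,0)$ fits these data within $\eta-2\epsilon$. For $x\geqslant x_k$, direct integration gives

$$F(x)=\big(Re^{-x_k}-\tfrac32\theta e^{-2x_k}\big)K(x,x_k)+\tfrac32\theta\int_{x_k}^\infty K(x,t)e^{-2t}\,dt.$$

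The coefficients of the interpolant to $K(\cdot,t)$ are the values of the Lagrange functions at $t$. These are nonnegative here, because the Lagrange functions solve $u''=u$ away from the nodes and decay at infinity.

For large $R$, the interpolant $s_k$ to $F$ on $x_1,\dots,x_k$ therefore has only positive coefficients. By (4), it solves the restricted problem on these points. Moreover $s_k(x_{k+1})\leqslant F(x_k)$, so that for large $R$

$$f(x_{k+1})-s_k(x_{k+1})\geqslant\theta+F(x_{k+1})-F(x_k)>\eta.$$

If the samples arrive in the order $x_1,\dots,x_N$, the algorithm without step 2 accepts and keeps all $N$ of them. Algorithm 1 ends with at most $190(\theta/\epsilon)^2$.
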